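# How much smoothness replaces positive curvature in Hausdorff methods for polyhedral approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** Hausdorff methods, including the Estimation Refinement (ER) method, are known to produce an optimal-order number of facets for convex bodies in $\mathbf R^d$ with $C^2$ boundary and positive curvature. We study bodies with $C^k$ boundary, $k\ge2$, whose curvature may vanish. We prove that the number of $j$-dimensional faces keeps the optimal order if $k\ge j+1$. For $d\ge3j+2$ this condition cannot be weakened in the class of Hausdorff methods. The number of facets has the optimal order if $k\ge\lfloor d/2\rfloor$, and may fail to have it if $k\le d/2-\sqrt d$. For ER itself, with a suitable initial polytope and resolution of ties, it may fail if $k\le d/16$. In all the examples the curvature degenerates at a single point.

**Keywords** Multicriteria optimization · Polyhedral approximation · Hausdorff methods · Estimation refinement method · Vanishing curvature

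## 1 Introduction

The Interactive Decision Maps technique displays the Pareto frontier of a convex multiobjective problem by means of a polytope that approximates the feasible criterion set, see Lotov et al. (2004). The polytope is usually built by the ER method. Its facets have to be stored, and each facet created along the way requires a calculation of the support function, that is, the solution of an optimization problem.

Kamenev (1992) introduced the class of Hausdorff methods and showed that, on smooth bodies, they need the optimal order of vertices. ER belongs to this class, see Kamenev (1994). Efremov and Kamenev (2009, 2011) extended the result to facets and, for ER, to support function calculations. They assume a $C^2$ boundary with positive principal curvatures. Their constant contains the ratio of the extreme curvatures, so one flat point makes the estimate void. Sharper information is available for the ball, see Kamenev (2015) and Efremov (2019). For an arbitrary body, Arya et al. (2017, 2022) constructed approximations with a nearly optimal, and then an optimal, order of faces. These constructions place the vertices in specially designed layers and do not describe what an adaptive method produces.

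Here we ask how far the curvature assumption can be relaxed. It can be dropped altogether in exchange for smoothness, and each additional derivative controls the faces of one more dimension. In particular, $\lfloor d/2\rfloor$ derivatives control the facets and $\lceil d/2\rceil$ control the support function calculations. Examples show that the smoothness threshold for the facets of Hausdorff methods is $d/2-O(\sqrt d)$, and that for ER it also grows linearly in $d$.

We count faces cap by cap, as Arya et al. (2017) do, using their version of the cap covering of Bárány and Larman (1988). The new ingredient is an estimate of the number of vertices in a cap in terms of its volume and the smoothness. The examples use two known ideas. One is the lexicographic lifting, see Gonska and Padrol (2016). The other is to hide complicated configurations in tiny perturbations of a regular one, as Erickson (2005) did for triangulations.

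Section 2 recalls the methods. Section 3 contains the estimates, the examples and the applications to ER. Section 4 lists what remains open.

## 2 Hausdorff methods and the ER method

### 2.1 Hausdorff methods

Throughout, $d\ge3$ and $k\ge2$ are integers. A *body* is a compact convex set in $\mathbf R^d$ with interior points. Let $\delta$ be the Hausdorff metric, $g(u,C)$ the support function of $C$, and $N_j(P)$ the number of $j$-dimensional faces of a polytope $P$. Let $\mathcal S^k$ be the class of bodies with $C^k$ boundary, with no condition on the curvature. Its subclass $\mathcal S^k_*$ consists of the bodies whose boundary is, except at one point, $C^\infty$ with positive principal curvatures.

We start from a $d$-dimensional polytope $P^0$ with vertices on $\partial C$ and put $P^{n+1}=\operatorname{conv}(P^n\cup\{p_n\})$, where $p_n\in\partial C$. The vertices of $P^0$ and the points $p_n$ are the *chosen points*. Write $\delta_n=\delta(P^n,C)$. We have an $H(\gamma,C)$-*sequence*, $0<\gamma\le1$, if
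$$\delta(P^n,P^{n+1})\ge\gamma\delta_n\quad\text{for all }n.$$
Then $\delta_n\downarrow0$, since otherwise the $p_n$ would form an infinite separated subset of $C$. Let $s(n)$ be the number of distinct facets of $P^0,\dots,P^n$.

### 2.2 The ER method

The *gap* of a facet of $P^n$ with unit outer normal $u$ is $g(u,C)-g(u,P^n)$. ER selects a facet with the largest gap $e$ and takes for $p_n$ a support point of $C$ in its direction $u$. It needs at most $s(n)$ support function calculations to examine $P^0,\dots,P^n$.

If $B(0,r_0)\subset P^0\subset C\subset B(0,r_1)$, then $C\subset(1+e/r_0)P^n$, and so
$$\delta_n\le e\,r_1/r_0.\tag{1}$$
Thus ER generates an $H(r_0/r_1,C)$-sequence.

## 3 Convergence rates for bodies of finite smoothness

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$.

### 3.1 Results from the general theory

For $C\in\mathcal S^2$ and $0\le j\le d-1$, polytopes $P$ tending to $C$ satisfy $N_j(P)\gtrsim\delta(P,C)^{-(d-1)/2}$, see Böröczky (2000). We therefore call $\delta_n^{-(d-1)/2}$ the *optimal order*.

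By the Upper Bound Theorem of McMullen (1970), a polytope of dimension at most $d$ with $M$ vertices has $O(M^{\lfloor d/2\rfloor})$ faces.

A *cap* of width $w$ is a set $\{p\in C:\langle u,p\rangle\ge g(u,C)-w\}$, $|u|=1$. After an affine normalization of $C$, Lemma 3.1 of Arya et al. (2017) gives the following.

**Cap covering.** *For every body $C$ there is $\lambda\ge1$ such that, for small $\varepsilon$, there are caps $A_i$ of widths between $\varepsilon$ and $\lambda\varepsilon$ with $\sum_i\operatorname{vol}A_i\lesssim\varepsilon$, and every cap of width at most $\varepsilon$ lies in some $A_i$.*

### 3.2 Main results for Hausdorff methods

**Theorem 1** *Let $C\in\mathcal S^k$ and let $\{P^n\}$ be an $H(\gamma,C)$-sequence. Then, for $0\le j\le d-1$,*
$$N_j(P^n)\lesssim\delta_n^{-\frac{d-1}2\max\{1,\,r/k\}},\qquad r=\min\{j+1,\lfloor d/2\rfloor\}.$$
*The same estimate holds for $s(n)$ with $r=\lceil d/2\rceil$. The constants depend on $C$, $k$, $\gamma$ and $P^0$.*

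**Theorem 2** *Let $j\ge1$, $d\ge2j+2$ and $0<\gamma<1$. There are $C\in\mathcal S^k_*$ and an $H(\gamma,C)$-sequence such that $\delta(P^n,P^{n+1})/\delta_n\to1$ and*
$$\limsup_{n\to\infty}\frac{\log\min\{N_j(P^n),N_{d-1}(P^n)\}}{\log(1/\delta_n)}\ \ge\ \beta:=\frac{2j-1}2+\frac{(j+1)(d-2j-1)}{2k}.$$

For fixed $j\ge k$, the two exponents for $N_j$ differ by a constant independent of $d$.

**Corollary 1** *Consider all Hausdorff sequences for all bodies of $\mathcal S^k$.*

*(a) If $d\ge3j+2$, the number of $j$-faces always has the optimal order if and only if $k\ge j+1$.*

*(b) The number of facets always has the optimal order if $k\ge\lfloor d/2\rfloor$. It does not always have it if $k\le d/2-\sqrt d$.*

*(c) For $k=2$, the number of facets always has the optimal order if $d\le5$. It does not always have it if $d\ge8$.*

*Proof* The positive statements follow from Theorem 1. With $l=d-2j$, the inequality $\beta>(d-1)/2$ is equivalent to
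$$k<(j+1)(1-1/l)=\tfrac12\big(d+3-l-(d+2)/l\big).$$
It holds if $k\le j$ and $l\ge j+2$. This proves (a) and, with $j=2$, also (c). For (b), take $l\equiv d\pmod 2$ within distance 1 of $\sqrt{d+2}$. Then $l+(d+2)/l\le2\sqrt{d+2}+1/l$, so the right side exceeds $d/2+1-\sqrt{d+2}\ge d/2-\sqrt d$. □

### 3.3 Proof of Theorem 1

Let $V_\varepsilon$ consist of the vertices of $P^0$ and the points $p_t$ with $\delta_t\ge\varepsilon$.

**Lemma 1** *If $\varepsilon$ is small and $A$ is a cap of width $w\asymp\varepsilon$, then $q(A):=\varepsilon^{-(d+1)/2}\operatorname{vol}A\gtrsim1$ and $|V_\varepsilon\cap A|\lesssim q(A)^{1/k}$.*

*Proof* Choose orthonormal coordinates in which the cap points downwards and the lower boundary of $C$ is the graph of a convex function $f$ with $\min f=0$. The projection of $A$ is $S=\{f\le w\}\subset\mathbf R^{d-1}$.

A ball of fixed radius rolls inside $C$. Hence $S$ contains a ball of radius $\asymp\sqrt\varepsilon$, and the unit normals at the points of $A\cap\partial C$ are within $O(\sqrt\varepsilon)$ of $-e_d$. By compactness, the derivatives of $f$ up to order $k$ are bounded, uniformly in $A$, on a neighbourhood of $S$ of fixed radius.

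Let the John ellipsoid of $S$ have centre $c$ and semi-axes $a_ie_i$. Then $\sqrt\varepsilon\lesssim a_i\lesssim1$ and $\operatorname{vol}A\asymp\varepsilon\prod a_i$, so $q(A)\gtrsim1$. Choose $s_i\asymp(\varepsilon/a_i^2)^{1/k}$ with $s_i\le1/k$. Note that $s_ia_i\to0$ as $\varepsilon\to0$. We claim that
$$f(y\pm s_ia_ie_i)\lesssim\varepsilon\qquad\text{for all }y\in S.\tag{2}$$

Drop the index $i$, and put $y(t)=y+t(c-y)$ and
$$\Phi(t)=f(y(t)+sae)+f(y(t)-sae)-2f(y(t)).$$
For $s\le t\le1$ all three points lie in $S$, so $0\le\Phi(t)\le2w$. The derivative $\Phi^{(k-2)}$ is a second difference of a $C^2$ function, so it is $O(s^2a^2)$ on $[0,1]$. Interpolation at $s,2s,\dots,(k-2)s$ gives
$$\Phi(0)\lesssim\varepsilon+s^{k-2}s^2a^2\lesssim\varepsilon.$$
For $k=2$ no interpolation is needed. Since $f\ge0$, (2) follows.

Now let $p_t=(y_t,f(y_t))\in A$ with $\delta_t\ge\varepsilon$. Let $\nu$ be the unit normal at $p_t$, and let $u$ be the unit vector pointing to $p_t$ from the nearest point of $P^t$. The function $\langle\nu+\varepsilon u/(2\delta_t),\,p-p_t\rangle$ is at most $\varepsilon/2$ on $C$ and at most $-\gamma\varepsilon/2$ on $P^t$. The last coordinate of $\nu+\varepsilon u/(2\delta_t)$ lies in $[-3/2,-1/4]$. Dividing by its modulus, we obtain $\xi_t\in\mathbf R^{d-1}$ such that
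$$f(y)-f(y_t)-\langle\xi_t,y-y_t\rangle\ \ge\ \begin{cases}-2\varepsilon&\text{for all }y,\\ \gamma\varepsilon/3&\text{for }y=y_{t'},\ t'<t,\ p_{t'}\in A.\end{cases}\tag{3}$$
By (2) and (3), $|\xi_{t,i}|\lesssim\varepsilon/(s_ia_i)$.

Define vectors $Y_t$ and $\Xi_t$ by
$$Y_{t,i}=\frac{y_{t,i}-c_i}{a_i\sqrt{s_i}},\qquad \Xi_{t,i}=\frac{a_i\sqrt{s_i}}{\varepsilon}\,\xi_{t,i}.$$
Their $i$-th coordinates are $O(s_i^{-1/2})$. Following Minty (1962), we consider the sums $Y_t+\Xi_t$. They lie in $O(\prod s_i^{-1/2})=O(q(A)^{1/k})$ unit cubes. It remains to bound the number of indices $t$ belonging to one cube.

By (3), $\langle Y_t-Y_{t'},\Xi_t-\Xi_{t'}\rangle\ge-4$. So within one cube both $|Y_t-Y_{t'}|$ and $|\Xi_t-\Xi_{t'}|$ are bounded. Split the indices into $O(1)$ classes in which both are at most $\sqrt{\gamma/6}$. In a class, fix one of the slopes, say $\xi$, and put $b_t=(f(y_t)-\langle\xi,y_t\rangle)/\varepsilon$. For $t'<t$ in the class, (3) gives
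$$\gamma/6\le b_{t'}-b_t\le2+\gamma/6.$$
Hence a class has $O(1)$ elements. The vertices of $P^0$ add $O(1)$ to the count. □

*Proof of Theorem 1* Take the cap covering with $\varepsilon=\delta_n$, and put $M_i=|V_\varepsilon\cap A_i|$. Since $q(A_i)\gtrsim1$ and $\sum q(A_i)\lesssim\varepsilon^{-(d-1)/2}$, Lemma 1 gives
$$\sum_iM_i^r\lesssim\sum_iq(A_i)^{r/k}\lesssim\varepsilon^{-\frac{d-1}2\max\{1,r/k\}}.\tag{4}$$
Every proper face of $P^n$ lies in a cap of width at most $\varepsilon$, hence in some $A_i$. It is then a face of the convex hull of the vertices of $P^n$ in $A_i$. This hull has $O(M_i^{j+1})$ faces of dimension $j$ and $O(M_i^{\lfloor d/2\rfloor})$ faces in all. So (4) proves the first estimate.

For $s(n)$, consider all $t$ with $\varepsilon\le\delta_t<2\varepsilon$, and take the covering for $2\varepsilon$. A facet of such a $P^t$ lies in some $A_i$. Unless it is a facet of $P^0$, let $p_\tau$ be its most recent vertex. The facet is then a face, containing $p_\tau$, of the hull of the points of $A_i$ chosen up to $p_\tau$. By the Upper Bound Theorem for the vertex figure, there are $O(M_i^{\lfloor(d-1)/2\rfloor})$ such faces for each $p_\tau$. This makes $O(M_i^{\lceil d/2\rceil})$ for each cap. Apply (4) and sum over dyadic $\varepsilon\ge\delta_n/2$. □

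### 3.4 A scheme for constructing examples

Write points of $\mathbf R^d$ as $(x,z,h)\in\mathbf R^l\times\mathbf R^m\times\mathbf R$, where $l\ge2$ and $l+m=d-1$. Put $y=(x,z)$. A face is *lower* if it has an outer normal with negative last coordinate.

**Lemma 2** *Let $r\ge2$ and $m\ge2r-3$. Let $x_1,\dots,x_M\in\mathbf R^l$ be in general position, each being a vertex of their convex hull. There are $w_i\in\mathbf R^m$ and $h_i\in\mathbf R$ such that any $r$ of the points $(x_i,w_i,h_i)$ span a lower face of their hull. These points and their projections $(x_i,w_i)$ can be taken in general position.*

*Proof* Put $t_i=b^i$, $w_i=(t_i,\dots,t_i^{2r-3},0,\dots,0)$ and $h_i=t_i^{2r-2}$, and let $b\to\infty$. Fix $I=\{i_0<\dots<i_{r-1}\}$ and write $s_q=t_{i_q}$. Choose an affine function $L$ that vanishes at $x_{i_0}$, is positive at the other $x_i$, and equals 1 at $x_{i_1}$. Put
$$\Pi(t)=\prod_{q=1}^{r-1}(1-t/s_q)^2,\qquad H_i=L(x_i)-1+\Pi(t_i).$$
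Then $H_{i_0}=o(1)$, $H_{i_1}=0$, and $H_{i_q}=O(1)$ for $q\ge2$.

Let $E$ be the polynomial of degree less than $r$ with $E(s_q)=H_{i_q}$. For $t>0$, its $q$-th Lagrange basis polynomial is
$$O\Big(\prod_{p\ne q}\frac{\max\{t,s_p\}}{\max\{s_q,s_p\}}\Big).$$
For $i<i_1$ this gives $E(t_i)=o(1)$, while $H_i\to L(x_i)$. For $i>i_1$ with $i\notin I$ it gives $E(t_i)=O(\sqrt{\Pi(t_i)})$, while $\Pi(t_i)\to\infty$.

So for large $b$, the expression $H_i-E(t_i)$ vanishes on $I$ and is positive elsewhere. It is an affine function of $(x_i,w_i,h_i)$ with a positive coefficient at $h_i$. Any $r$ of the $w_i$ are affinely independent, so the conclusion survives a small generic perturbation of the $w_i$ and $h_i$. □

Given $z_0$ and an affine function $T(z)$, a *cluster* is a set of points
$$\big(x_i',\ z_0+\tau w_i,\ T(z_0+\tau w_i)+\tau^2h_i\big),$$
where $x_i'\to x_i$ as $\tau\to0$, and $\tau>0$ is sufficiently small. An affine map takes it arbitrarily close to the configuration of Lemma 2. So it has the following property.

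**(C)** The hull of any $M'>d$ points of a cluster has $\binom{M'}r$ lower $(r-1)$-faces and at least $\binom{M'}r/\binom dr$ lower facets. The hyperplanes of these facets tend to the graph of $T$ as $\tau\to0$.

We also use the standard regularized maximum
$$\max\nolimits_\mu(a,b)=\tfrac12\big(a+b+\mu\Theta((a-b)/\mu)\big),$$
where $\Theta$ is smooth, even and convex, and $\Theta(t)=|t|$ for $|t|\ge1$. It is at least $\max\{a,b\}$, with equality if $|a-b|\ge\mu$. It preserves convexity and positive definiteness of Hessians.

**Lemma 3** *Let $f$ be smooth and convex near a closed ball $W$, with positive definite Hessian near $\partial W$. Let $V\subset W$ be finite and nonempty, and let $f$ be affine on no segment joining two points of $V$. Then $f$ can be increased on a compact subset of $\operatorname{int}W$, by an arbitrarily small amount in $C^k$, so that its values on $V$ are unchanged and its Hessian becomes positive definite on $W$.*

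*Proof* Let $L$ exceed the Lipschitz constant of $f$. Minimizing over convex weights $\lambda_v$, put
$$\varphi(y)=\min\Big\{\sum\lambda_vf(v)+L\big|y-\sum\lambda_vv\big|\Big\}.$$
This function is convex, equals $f$ on $V$, and exceeds $f$ on $W\setminus V$.

The function $b=\prod_v|y-v|^2$ has positive definite Hessian on an open set $O\supset V$. Choose $\mu>0$ with $\varphi-f\ge4\mu$ on $W\setminus O$, and scale $b$ so that $b\le\mu/2$ on $W$. Let $\tilde\varphi$ be smooth, with positive definite Hessian, and within $\mu/2$ of $\varphi-2\mu$.

Then $G=\max_{\mu/2}(f+b,\tilde\varphi)$ equals $\tilde\varphi$ outside $O$ and equals $f$ on $V$. It satisfies $G\ge f$ and has positive definite Hessian. Take $f+t\chi(G-f)$, where $t>0$ is small and the cut-off $\chi$ differs from 1 only near $\partial W$. □

**Shrinking.** Call a chain $P^0,\dots,P^n$ *admissible* for a smooth body if its steps obey the prescribed rule and no boundary segment joins two chosen points. The rule is either that of ER or $\delta(P^t,P^{t+1})\ge\gamma_t\delta_t$ with prescribed $\gamma_t$.

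An admissible chain remains admissible when the body is replaced by a smaller smooth body containing $P^n$. Indeed, errors and gaps cannot increase, while the selected gaps and the tangent planes at the chosen points do not change. The condition on segments is automatic for ER, since the tangent plane at each new point misses the preceding polytope.

**Stages.** Start with a smooth body whose curvatures are positive except at the origin, near which its boundary is the graph of $f_0=|y|^{2k+2}$. An example is $\{\max_\mu(|y|^{2k+2}-h,\ |y|^2+h^2-1)\le0\}$ with small $\mu$. Take any $P^0$. We alternately shrink the body and extend the chain. A boundary point is said to lie *over* a set if it belongs to the lower boundary and projects into that set.

At each stage choose a small ball $W\not\ni0$ near the origin, disjoint from the earlier balls and with no chosen point over it. In $W$, replace $f_0$ by $f_1=\max_\mu(f_0,\ell_0)$. Here $\ell_0$ is the tangent function at the centre of $W$ raised by $2\mu$, and $\mu$ is so small that $f_1=f_0$ near $\partial W$. By the homogeneity of $f_0$, we can make $f_1-f_0$ arbitrarily small in $C^k$ by scaling this construction towards the origin.

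Measure heights from $\ell_0$, and translate and rescale $y$, so that $f_1=0$ near
$$X=\{|x|\le4,\ |z|\le4\}.$$
This changes distances by bounded factors. From now on, implied constants may depend on the stage.

Fix a smooth convex function $\psi_0$ that vanishes for $t\le0$, has $\psi_0''>0$ on $(0,1)$, and has $\psi_0'=1$ for $t\ge1$. For small positive $a,\sigma,\eta$ put
$$\psi(\rho)=\sum_{i=1}^3\eta\,\psi_0\Big(\frac{\rho-i}\eta\Big),\qquad f=f_1+\chi\cdot\big(a|z|^2+\sigma\psi(|x|)\big).$$
The cut-off $\chi\ge0$ is supported in $\operatorname{int}W$ and equals 1 near the closure of $\{f_1\ne f_0\}$. The function $f$ is convex for small $a$ and $\sigma$, since the derivatives of $\chi$ contribute only $O(a+\sigma)$ to its Hessian, and only where $f_1=f_0$. Moreover,
$$f\ge f_1,\qquad \|f-f_1\|_{C^k}\lesssim a+\sigma\eta^{1-k}.$$
Near $X$ we have $f=a|z|^2+\sigma\psi(|x|)$.

Call $\{y\in X:i\le|x|\le i+\eta\}$ the $i$-th *rim*, $i=1,2,3$. Extreme points of the body over $X$ lie over the rims, since elsewhere $f$ is locally affine in the radial direction.

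Let $B(y,y')=f(y')-f(y)-\langle\nabla f(y),y'-y\rangle$. For $x=\rho\omega$ and $x'=\rho'\omega'$ with unit vectors $\omega,\omega'$,
$$B(y,y')=a|z-z'|^2+\sigma\Big[\psi(\rho')-\psi(\rho)-\psi'(\rho)(\rho'-\rho)+\tfrac12\psi'(\rho)\rho'|\omega-\omega'|^2\Big].$$
Define $\rho_*\in(1,1+\eta)$ by $\psi'(\rho_*)=1/2$. With a constant $c>0$ we obtain
$$B(y,y')\lesssim a|z-z'|^2+\sigma|x-x'|^2+\sigma\eta\qquad(y,y'\text{ in the same rim}),\tag{5}$$
$$B(y,y')\ge a|z-z'|^2+c\sigma|x-x'|^2-O(\sigma\eta)\qquad(|x|=\rho_*,\ y'\in X).\tag{6}$$
We will often use that a cap is convex: if its projection meets $X$ and misses $\partial X$, then the projection lies in $X$.

**Passing to the limit.** Suppose that at every stage we can do the following for arbitrarily small $\varepsilon$, with a fixed exponent $\alpha$ and with constants independent of $\varepsilon$. After an increase of $f_1$ inside $W$ that is as small in $C^k$ as we wish, we extend the chain admissibly to a polytope with error $\gtrsim\varepsilon$ and with $\gtrsim\varepsilon^{-\alpha}$ faces of the required kinds.

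At stage $s$, take $\varepsilon$ so small that the number of these faces exceeds $(\delta_n/2)^{-\alpha+1/s}$. Restore positive curvature over $W$ by Lemma 3. Make this correction and all later ones so small that together they reduce this $\delta_n$ by at most a half.

The balls are disjoint and tend to the origin, and we let the $C^k$ norms of the changes tend to zero. The intersection $C$ of all the bodies therefore belongs to $\mathcal S^k_*$. The infinite sequence obeys the prescribed rule for $C$, and the upper limit of $\log(\text{number of faces})/\log(1/\delta_n)$ is at least $\alpha$. It thus suffices to describe one stage.

### 3.5 Proof of Theorem 2

Take $r=j+1$, $m=2j-1$ and $l=d-2j$. At stage $s$ we require the Hausdorff inequality with a constant $\gamma_s\in[\gamma,1)$, where $\gamma_s\to1$. Fix a small $a$, put
$$\sigma=a\eta^{k-1},\qquad\varepsilon=\sigma\eta\asymp\eta^k,$$
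and let $\eta\to0$. The change of $f_1$ is $O(a)$ in $C^k$. Constants below may depend on $a$.

Let $\{\omega_i\}$ be a $\sqrt\eta$-net of the unit sphere of $\mathbf R^l$, in general position. For each $z_0\in\sqrt\varepsilon\,\mathbf Z^m$ with $|z_0|\le3$, form a cluster with
$$x_i=\rho_*\omega_i,\qquad T(z)=a(|z|^2-|z-z_0|^2)+\sigma\psi(\rho_*).$$
Since $\psi'(\rho_*)>0$, we can choose $x_i'=\rho_i\omega_i$ with $\rho_i\to\rho_*$ so that the cluster lies on the graph of $f$. Let $Z$ be the union of the clusters, and let $Y$ be the part of the first rim with $|z|\le2$.

While the error exceeds $K\varepsilon$, take an extreme point $q$ of the body farthest from the current polytope $P$. If $q$ is not over $Y$, add it. Its tangent plane misses $P$. If $q$ is over $Y$, then by (5) some $p\in Z$ lies within $O(\varepsilon)$ of the tangent plane at $q$, and we add $p$ instead. Its distance from $P$ is at least the error minus $O(\varepsilon)$, and it lies on no boundary segment because the Hessian of $f$ is positive definite there. For a large constant $K$ the steps are therefore admissible. They end after finitely many iterations, since the added points are separated.

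At the end, for every unit $\omega$ and $|z|\le1$, some vertex is within $K\varepsilon$ of the tangent plane over $(\rho_*\omega,z)$. By (6), its coordinates satisfy
$$|x'-\rho_*\omega|\lesssim\sqrt\eta,\qquad|z'-z|\lesssim\sqrt\varepsilon.$$
It is an extreme point chosen at this stage, so it lies over $Y$ and belongs to $Z$. Thus $\gtrsim\eta^{-(l-1)/2}\varepsilon^{-m/2}$ points have been chosen from the $O(\varepsilon^{-m/2})$ clusters with $|z_0|\le3/2$. Undo the last step. The error is then greater than $K\varepsilon$, and only one point is lost.

For one of these clusters,
$$f-T=a|z-z_0|^2+\sigma\big(\psi(|x|)-\psi(\rho_*)\big).$$
So the cap below $T$ projects into the open set $\{|x|<1+\eta,\ |z|<2\}$, and it contains none of the limit points, as $\tau\to0$, of the other clusters. Every chosen point over this open set belongs to $Z$. Hence, for $\tau$ small enough (fixed before the run), the faces supplied by (C) for the chosen part of the cluster are faces of the whole polytope.

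Clusters with at most $d$ chosen points contribute a negligible share of the points. By Jensen's inequality, the numbers of $j$-faces and of facets are both
$$\gtrsim\varepsilon^{-m/2}\eta^{-r(l-1)/2}\asymp\varepsilon^{-\beta}.\qquad\square$$

### 3.6 Applications to ER

Theorem 1, (1) and the bound $N_0(P^n)\gtrsim\delta_n^{-(d-1)/2}$ give the following.

**Corollary 2** *Let ER be applied to $C\in\mathcal S^k$. If $k\ge\lfloor d/2\rfloor$, the number of facets has the optimal order. If $k\ge\lceil d/2\rceil$, the number of support function calculations has the optimal order and is $O(n)$.*

Theorem 2 uses a freedom in the choice of points that ER does not have. Nevertheless, ER also needs smoothness proportional to the dimension.

**Theorem 3** *Let $d\ge4$. There are $C\in\mathcal S^k_*$ and a sequence generated for $C$ by ER, with a suitable $P^0$ and a suitable resolution of ties between facets, such that*
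$$\limsup_{n\to\infty}\frac{\log N_{d-1}(P^n)}{\log(1/\delta_n)}\ge\frac{d^2-9}{16(2k-1)}.$$
*If $d\ge16k$, this exponent exceeds $(d-1)/2$. Then neither the number of facets nor the number of support function calculations has the optimal order.*

*Proof* Take $l=\lfloor d/2\rfloor$, $m=d-1-l\ge l-1$ and $r=\lfloor(m+3)/2\rfloor$. Then $r(l-1)\ge(d^2-9)/8$. Put
$$\eta=\kappa^3\Delta,\qquad R=\kappa^4\Delta,\qquad\theta=\kappa'\Delta^2,\qquad a=\sigma=\zeta\theta^{k-1}.$$
The small constants $\kappa,\kappa',\zeta$ are fixed in this order, and then $\Delta\to0$. Implied constants in Steps 1 and 2 do not depend on $\kappa$.

We let ER run freely, locate a cluster in the holes that it leaves, and then shrink the body so that ER selects this cluster. Let
$$\Sigma=\{1-\eta<|x|<1,\ |z|<1\},\qquad U=\{|x|<5/2,\ |z|<2\}.$$

*Step 1: the free run.* Run ER, choosing extreme support points, until all gaps are at most $\sigma\Delta$. Let $Q$ be the resulting polytope, and let $\varphi$ be the function describing its lower boundary. By (1), $f\le\varphi\le f+O(\sigma\Delta)$ near $X$. In particular, $\varphi$ is $O(\sigma)$-Lipschitz there.

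Each point chosen in this run has its tangent plane at distance greater than $\sigma\Delta$ from all earlier points. By (5), for small $\kappa$, the vertices over one rim are at mutual distances $\gtrsim\sqrt\Delta$. So there are $O(\Delta^{-(d-2)/2})$ vertices over $X$.

If an affine function $\ell$ satisfies $\ell\le f+O(\sigma\Delta)$ on $X$ and $\ell(y)\ge f(y)-O(\sigma\Delta)$, then for $y'\in X$
$$f(y')-\ell(y')\ge f(y)+f(y')-2f\big(\tfrac{y+y'}2\big)-O(\sigma\Delta).\tag{7}$$
The second difference on the right is at least $\sigma|z-z'|^2/2$. It is $\gtrsim\sigma$ when $y\in\Sigma$ and $y'\in\partial U$, and also when $y$ is near $U$ and $y'$ is near $\partial X$. Indeed, $f/\sigma$ tends uniformly to $|z|^2+\sum_{i=1}^3(|x|-i)_+$, which is affine on none of the limiting segments.

*Step 2: good points.* Let $y=(x,z)\in\Sigma$, and let $\ell$ be the affine function of a lower facet of $Q$ whose projection contains $y$. By (7), the set $S=\{\ell\ge f-\sigma\Delta\}$ lies in $U$, and $|z'-z|\le K_0\sqrt\Delta$ on $S$ for a constant $K_0\ge1$. Call $y$ *good* if:

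(i) no vertex over $X$ has both $|x'-x|\le\kappa\sqrt\Delta$ and $|z'-z|\le K_0\sqrt\Delta$;

(ii) no vertex over $X$ has $|z'-z|\le R$;

(iii) $\varphi$ is affine on the ball of radius $R$ about $y$.

The measure of $\Sigma$ is $\asymp\eta$. By the count of vertices, (i) fails on a fraction $O(\kappa^{l-1})$ of $\Sigma$. Condition (ii) fails on a fraction $O(R^m\Delta^{-(d-2)/2})=O(\kappa^{4m})$, since $2m\ge d-2$.

Assume (i). The vertices of the facet project into $S$, so they lie over the first two rims. If all lay over the first, one of them would have $\langle x',x\rangle\ge|x|^2$. Then $|x'-x|^2\le|x'|^2-|x|^2\le4\eta$, contradicting (i). So one vertex $(x',z')$ lies over the second rim, and
$$\ell(x',z')-\ell(x,z')\ge\sigma\psi(2)-O(\sigma\Delta)\ge\sigma/2.$$
Hence the $x$-gradient $\xi$ of $\ell$ has length $\gtrsim\sigma$.

Rotating the $x$-part $\rho'\omega'$ of a point of $S$ to the direction of $\xi$ preserves $f$ and increases $\ell$ by $\rho'|\xi|\,\big|\omega'-\xi/|\xi|\big|^2/2$. This increase is $O(\sigma\Delta)$. With $\omega=x/|x|$ we conclude that
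$$|\omega'-\omega|\lesssim\sqrt\Delta\qquad\text{for all }(\rho'\omega',z')\in S\text{ with }\rho'\ge1/2.\tag{8}$$

Divide $\Sigma$ into $O(\Delta^{-(d-2)/2})$ cells of diameter $O(\sqrt\Delta)$. By (8) and the separation of the vertices, only $O(1)$ facets occur at the points of one cell that satisfy (i). Such a point can violate (iii) only within distance $R$ of $O(1)$ hyperplanes. This excludes measure $O(R\Delta^{(d-2)/2})$ in each cell, and so a fraction $O(R/\eta)=O(\kappa)$ of $\Sigma$. Thus, for small $\kappa$, at least half of $\Sigma$ is good.

Finally, let $y$ be good and consider the tangent plane over $(\rho_*\omega,z)$. By (6) and (i), all vertices of $Q$ lie at height $\gtrsim\kappa^2\sigma\Delta$ above it. At $y$ this plane is only $O(\sigma\eta)$ below $f$. Therefore
$$\varphi(y)-f(y)\gtrsim\kappa^2\sigma\Delta.\tag{9}$$
We now fix $\kappa$, and let constants depend on it.

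*Step 3: the cluster.* By Fubini's theorem, there is $z_0$ such that at least half of the slice $\Sigma\cap\{z=z_0\}$ is good. In this slice choose greedily $M\asymp\Delta^{-(l-1)/2}$ good points $(x_i,z_0)$, with the $x_i$ in general position and their directions at mutual distances at least $K\sqrt\Delta$. For large $K$, each $x_i$ is a vertex of their convex hull, and by (8) none of these points lies in the set $S$ of another.

Form a cluster $\{p_i\}$ with $x_i'=x_i$ and
$$T(z)=\sigma(|z|^2-|z-z_0|^2+R^2/2).$$
Let $y_i$ be the projection of $p_i$. Let $F_i$ be the facet of $Q$ at $(x_i,z_0)$, and $\ell_i$ its affine function. For small $\tau$ the following hold.

(a) The point $p_i$ is at height at least $\sigma R^2/3$ above the graph of $f$. By (9), it is at depth $\Delta_i\asymp\sigma\Delta$ below $F_i$.

(b) We have $\varphi=\ell_i$ within distance $R/2$ of $y_i$.

(c) The cap below $\ell_i$ projects into $U$, and $\ell_i(y_{i'})<f(y_{i'})-\sigma\Delta$ for $i'\ne i$.

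(d) The hyperplanes in (C) cut off caps that project into $U$ and contain no vertex of $Q$.

Property (d) follows from (ii), because $f-T=\sigma(|z-z_0|^2+\psi(|x|)-R^2/2)$.

*Step 4: shrinking the body.* Let $\varrho=c_0\theta$ with a small constant $c_0$. Take the convex hull of $Q$ lowered by $\sigma\theta$ and of the graphs of $\ell_i-\Delta_i$ over the balls of radius $\varrho$ about the $y_i$. Let $\varphi_1$ describe its lower boundary. Near $X$,
$$f-O(\sigma\theta)\le\varphi_1\le\varphi-\sigma\theta,$$
so $\varphi_1$ is $O(\sigma)$-Lipschitz. By (a) and (c), $\varphi_1=\ell_i-\Delta_i$ on the $i$-th ball.

Take the maximum of the affine functions supporting $\varphi_1$ at points within $\varrho$ of $U$. Convolve it with a smooth even probability kernel of radius $\varrho/2$. The result $\varphi_2$ is convex, and its derivatives of order $i\ge1$ are $O(\sigma\theta^{1-i})$, with constants independent of $\Delta$ and $\zeta$. Moreover:

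- $\varphi_2\ge\varphi_1$ on $U$, and $\varphi_2=\ell_i-\Delta_i$ near $y_i$;
- $\varphi_2\le\varphi-3\sigma\theta/4$ on $X$, if $c_0$ is small;
- $f-\varphi_2\gtrsim\sigma$ near $\partial X$, by (7).

Replace $f$ on $X$ by $f'=\max_{\sigma\theta/2}(f,\varphi_2)$. This gives a smaller smooth body $C'$, and
$$\|f'-f_1\|_{C^k}\lesssim\sigma\theta^{1-k}=\zeta.$$
At the vertices of $Q$ we have $f'=f$, so the chain remains admissible. If $\kappa'$ is small, (a) gives $f'=\varphi_2$ near $y_i$. Hence $p_i$ is a support point of $C'$ for the normal $u_i$ of $F_i$.

The lower boundary of $\operatorname{conv}(Q\cup\{p_i\}_i)$ is also $O(\sigma)$-Lipschitz near $X$. Lowering it by $O(\sigma\theta)$ therefore puts it below all the sets that define $\varphi_1$. Since $\varphi_1\le f'\le\varphi+O(\sigma\theta)$ on $U$, we obtain:

(e) Every point of $\partial C'$ over $U$ is within $O(\sigma\theta)$ of $\operatorname{conv}(Q\cup\{p_i\}_i)$.

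*Step 5: ER selects the cluster.* We return to the original Euclidean metric. Suppose that $P$ is obtained from $Q$ by adding some, but not all, of the $p_i$ and some points of $\partial C'$ not over $U$. We show that ER can make another step of one of these two kinds.

For each missing $p_i$, by (c), $F_i$ still lies in a facet of $P$. The gap $e_i\asymp\sigma\Delta$ of this facet is the distance from $p_i$ to its orthogonal projection $\bar p_i$ on $\operatorname{aff}F_i$. By (b), $F_i$ contains a $(d-1)$-dimensional ball of radius $\asymp R$ about $\bar p_i$.

Let $u$ be a facet normal of $P$ with the largest gap $e$, and let $q$ be a support point of $C'$ for $u$. If $q$ is not over $U$, add it. Otherwise we claim that $e=e_i$ for some missing $p_i$, so that ER may add $p_i$.

Put $\Gamma(p)=\langle u,p\rangle-g(u,P)$. Then $\Gamma\le0$ on $P$, $\Gamma(q)=e$, and $\Gamma(p_i)\le e_i\le e$ for the missing points. By (e), $q$ is within $O(\sigma\theta)$ of a convex combination $\lambda_0q_0+\sum\lambda_ip_i$ of a point $q_0\in P$ and the missing points. So for some $i$,
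$$\Gamma(p_i)\ge e-O(\sigma\theta),\qquad\text{and hence}\qquad\Gamma(\bar p_i)\ge-O(\sigma\theta).$$
Since $\Gamma\le0$ on the ball about $\bar p_i$, the component of $u$ parallel to $F_i$ is $O(\sigma\theta/R)=O(\kappa'\sigma\Delta)$. Also $\langle u,u_i\rangle>0$, because $\Gamma(p_i)>0\ge\Gamma(\bar p_i)$.

By (c), the other cluster points lie on the inner side of $\operatorname{aff}F_i$. At these points, therefore, $\Gamma\le O(\kappa'\sigma\Delta)\le e/2$ if $\kappa'$ is small. Consequently
$$e\le\lambda_ie+(1-\lambda_i)e/2+O(\sigma\theta).$$
This gives $1-\lambda_i\lesssim\kappa'\Delta$, and so $|q-p_i|\lesssim\kappa'\Delta$. For small $\kappa'$ we can thus write $q=\bar q+tu_i$ with $\bar q\in F_i$. Here $t\le e_i$, since $p_i$ is a support point for $u_i$. Hence
$$e=\Gamma(\bar q)+t\langle u,u_i\rangle\le e_i,$$
which proves the claim.

As long as a cluster point is missing, each new point is at distance $\gtrsim\sigma\Delta$ from the earlier ones. So all the $p_i$ are eventually added. Stop just before the last of them. The error is then $\gtrsim\varepsilon:=\sigma\Delta\asymp\Delta^{2k-1}$. By (C) and (d), the number of facets is
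$$\gtrsim M^r\asymp\varepsilon^{-r(l-1)/(2(2k-1))}.$$
The passage to the limit in Sect. 3.4 gives the stated exponent. Finally, if $d\ge16k$, then $8(2k-1)(d-1)\le(d-8)(d-1)<d^2-9$. □

The bodies in Theorems 2 and 3 are strictly convex, so all chosen points are vertices, and Theorem 1 with $j=0$ gives $n\lesssim\delta_n^{-(d-1)/2}$. Whenever the exponent exceeds $(d-1)/2$, even the average number of new facets per iteration is therefore unbounded.

## 4 Conclusions

Positive curvature is not needed for the optimal order of the number of facets of Hausdorff methods, but without it about $d/2$ derivatives are. For up to eight criteria, a $C^4$ boundary guarantees the optimal order of both the facets and the support function calculations of ER. With too few derivatives, the guarantee can fail because of a single flat point.

For $j$-faces with $d\ge3j+2$, the smoothness threshold has been found exactly. For facets it is located only between $d/2-\sqrt d$ and $\lfloor d/2\rfloor$, and for ER between $d/16$ and $\lfloor d/2\rfloor$. The case of $C^2$ bodies in dimensions 6 and 7 is open. Our examples use extremely fine perturbations and concern a subsequence of iterations. They describe the worst case in exact arithmetic and make no claim about typical behaviour.
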